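# Which parts of the partial Maltsev operation make the reconfiguration CSP tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura proved that the reconfiguration constraint satisfaction problem (RCSP) is tractable for languages invariant under the restriction of the partial Maltsev operation along a total order. We ask which other restrictions have this effect, and answer the question for every finite domain and every set $F$ of subfunctions of that operation. If a digraph determined by $F$ has no *recurrent set*, then every finite $F$-invariant language has a linear-time RCSP and solution graphs of linear diameter. Otherwise, some finite $F$-invariant language has a coNP-hard RCSP and exponential diameter. In particular, the total order can be replaced by a tournament only if the tournament is transitive, unless P = NP. On at most three elements we determine the worst-case complexity for every $F$: it is linear time, coNP-complete or PSPACE-complete.

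## 1 Introduction

An instance of the constraint satisfaction problem (CSP) asks for an assignment that satisfies a list of constraints. In the reconfiguration CSP (RCSP), two such assignments are given. The task is to decide whether one can be turned into the other by changing one variable at a time without violating a constraint. For Boolean languages with constants, the complexity was classified by Gopalan et al. (2009) and Schwerdtfeger (2014).

Kimura (2025) proposed to study larger domains through partial operations. His tractability result starts from the partial Maltsev operation $M_p$, given by $M_p(x,y,y)=M_p(y,y,x)=x$. He fixes a total order on the domain and keeps only the inputs with $x\le y$. Every language invariant under the resulting *ordered partial Maltsev operation* has a polynomial-time RCSP.

A smaller operation preserves more relations, so it is natural to ask how much of $M_p$ is needed. Does the order have to be transitive? Can the two identities be restricted in different ways? Can several subfunctions together ensure tractability when none does alone?

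**Our contribution.** We give one criterion that covers every set $F$ of subfunctions of $M_p$. Call an ordered pair of distinct values a *move*. The set $F$ forces certain pairs of moves to commute, and so determines which moves can enable which. A set of moves is *recurrent* if it is traversed by a closed walk of enablings and is also a union of directed cycles on the domain (Definition 2.1).

The first two rows of Table 1 show that recurrent sets are exactly the obstruction to tractability, assuming P ≠ NP. The corresponding statement about diameters is unconditional. The last two rows refine the hard case.

| Condition on $F$ | RCSP for finite $\Gamma\subseteq\mathrm{Inv}(F)$ | Theorem |
|---|---|---|
| No recurrent set | Linear time and diameter $O(n)$ for every $\Gamma$ | 3.1 |
| A recurrent set | coNP-hard, with diameter $2^{\Omega(n)}$, for some $\Gamma$ | 4.1 |
| No commuting tournament | PSPACE-complete for some $\Gamma$ | 4.5 |
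| A round commuting tournament | In coNP for every $\Gamma$ | 5.1 |

*Table 1: Summary of results. Here $n$ is the number of variables, and implied constants depend on $\Gamma$.*

The tractable case includes languages that no ordered partial Maltsev operation preserves (Example 3.8). For Kimura's class, it improves the running time from $O(n^2m|D|^2)$ to $O(n+m)$ for each fixed language, where $m$ is the number of constraints.

The table settles the exact complexity on at most three elements. On larger domains, we leave a gap between coNP and PSPACE when there is a recurrent set and a commuting tournament, but no round one.

**Related work.** The closest result is Kimura's theorem, which extends the algorithm of Gopalan et al. (2009) for OR-free relations. Both rely on a unique local minimum in each component. In our setting there may be no order to descend along. Lagerkvist and Wahlström (2021) studied $M_p$ in fine-grained complexity. Tractable graph recoloring problems were found by other methods (Cereceda et al., 2011; Brewster et al., 2016; Wrochna, 2020). Remark 3.9 shows that some of them lie outside all of our tractable classes.

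Several of our tools come from other areas:

- Joining commuting computations is classical for parallel programs, persistent Petri nets and chip-firing (Keller, 1975; Landweber and Robertson, 1978; Björner and Lovász, 1992).
- The induction in Lemma 3.4 resembles the cycle test of Kosaraju and Sullivan (1988).
- Section 4 uses counters running at different rates, as in synchronous dataflow (Lee and Messerschmitt, 1987), the parity-vector idea of Terras (1976), and the faithful expressions of Gopalan et al. (2009).
- Section 5 uses a least action argument (Bond and Levine, 2016). Chip-firing reachability is an analogous problem: it is in coNP (Hujter et al., 2017) and is not in P unless the polynomial hierarchy collapses (Tóthmérész, 2021).

**Organization.** Section 2 defines the criterion. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 the coNP upper bound. Section 6 concludes.

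## 2 Preliminaries

### 2.1 Definitions

Let $D$ be a finite set of size $d\ge2$. A *constraint language* $\Gamma$ is a finite set of non-empty relations on $D$. The *solution graph* $G(R)$ of $R\subseteq D^n$ has vertex set $R$, and two tuples are adjacent if they differ in exactly one coordinate. An instance of $\mathrm{RCSP}(\Gamma)$ consists of a conjunction of $m$ constraints from $\Gamma$ on $n$ variables, each of which occurs, and two solutions $s,t$. It asks whether $s$ and $t$ are connected in the solution graph. In $\mathrm{RCSP_C}(\Gamma)$, constraints may also contain constants. Both problems are in PSPACE. Diameter always refers to connected components.

The operation $M_p$ is defined exactly on the triples $(x,y,y)$ and $(y,y,x)$, where its value is $x$. A *subfunction* is a restriction to some of these triples. A relation is *invariant* under a partial operation if it contains every defined coordinatewise image of its tuples. We write $\mathrm{Inv}(F)$ for the relations invariant under all members of $F$.

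Throughout, $F$ is a set of subfunctions of $M_p$. Let $F_0$ consist of its idempotent members, that is, those defined on every triple $(x,x,x)$. The class $\mathrm{Inv}(F_0)\supseteq\mathrm{Inv}(F)$ contains all unary relations. It is closed under conjunction, identification of variables and substitution of constants. In upper bounds, we therefore regard each constraint as a relation in $\mathrm{Inv}(F_0)$ on distinct variables.

### 2.2 Moves and recurrent sets

Let $A=\{(a,b)\in D^2\mid a\ne b\}$ be the set of *moves*. The inverse of $\alpha=(a,b)$ is $\bar\alpha=(b,a)$, and $\bar S=\{\bar\alpha\mid\alpha\in S\}$. We view a set of moves as a digraph on $D$. The tuple $u[i:=b]$ is $u$ with its $i$th entry replaced by $b$. A step from $u$ to $u[i:=b]$ in a solution graph *makes* the move $(u_i,b)$.

**Definition 2.1.** Moves $(a,b)$ and $(a',b')$ *commute* if some $f\in F_0$ is defined on both $(b,a,a)$ and $(a',a',b')$, or on both $(a,a,b)$ and $(b',a',a')$. The *enabling digraph* has vertex set $A$, with an arc $\alpha\leadsto\beta$ whenever $\bar\alpha$ and $\beta$ do not commute. A non-empty set $S\subseteq A$ is *recurrent* if

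- **(R1)** $S$ is the vertex set of a closed walk of positive length in the enabling digraph, and
- **(R2)** every move of $S$ lies on a directed cycle of the digraph $(D,S)$.

A tournament $T\subseteq A$ is *commuting* if any two of its moves, equal or not, commute.

Note that $\alpha\leadsto\beta$ if and only if $\bar\beta\leadsto\bar\alpha$.

**Lemma 2.2.** *Let $R\in\mathrm{Inv}(F_0)$ contain $u$, $u[i:=b]$ and $u[j:=b']$, where $i\ne j$. If $(u_i,b)$ and $(u_j,b')$ commute, then $u[i:=b][j:=b']\in R$.*

*Proof.* Apply the witnessing operation to the three tuples, with $u$ in the middle. ∎

**Lemma 2.3.** *If $F$ has no commuting tournament, then it has a recurrent set $S$ with $S=\bar S$.*

*Proof.* Regard moves as literals, with $\bar\alpha$ the negation of $\alpha$. Commuting tournaments are the solutions of the 2-CNF with a clause $\bar\alpha\vee\bar\beta$ for each non-commuting pair $\alpha,\beta$. Its implication graph is the reversed enabling digraph. A 2-CNF is unsatisfiable exactly when a strong component of this graph contains a literal and its negation (Aspvall et al., 1979). Such a component is closed under inversion, so it is recurrent. ∎

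## 3 Sets of operations without a recurrent set

This section proves the following theorem.

**Theorem 3.1.** *Suppose that $F$ has no recurrent set, and fix a constraint language $\Gamma\subseteq\mathrm{Inv}(F)$. Then $\mathrm{RCSP_C}(\Gamma)$ is solvable in $O(n+m)$ time, and its solution graphs have diameter $O(n)$.*

### 3.1 Stable tuples

Fix a commuting tournament $T$, which exists by Lemma 2.3, and an $n$-ary relation $R\in\mathrm{Inv}(F_0)$. A step is *forward* if its move is in $T$. Every edge is forward in exactly one direction. We write $u\to v$ for a forward step and $u\Rightarrow v$ for a possibly empty forward walk.

Let $L_i(u)=\{a\mid u[i:=a]\in R\}$, and let $K_i(u)$ be the set of values reachable from $u_i$ in the subtournament $T[L_i(u)]$. Applying Lemma 2.2 along a directed path in this subtournament gives:

**(P)** If $u\Rightarrow v$ by a walk that does not change coordinate $i$, then $K_i(u)\subseteq K_i(v)$.

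A tournament has a unique terminal strong component, and every other vertex has an arc to each vertex of it. We call $u$ *stable at $i$* if $u_i$ lies in the terminal component of $T[L_i(u)]$. That component is then $K_i(u)$. A tuple is *stable* if it is stable at every coordinate.

**Lemma 3.2.** *Let $u\to u[i:=b]$, and let $\omega$ be a forward walk from $u$ to $v$. Then at least one of the following holds:*

1. *$u[i:=b]\Rightarrow v$;*
2. *$u[i:=b]\Rightarrow v[i:=b]$, and $(a,b)\in T$ for every value $a$ of coordinate $i$ on $\omega$.*

*Proof.* Follow $\omega$ with coordinate $i$ held at $b$, for as long as its value $a$ on $\omega$ satisfies $(a,b)\in T$. Lemma 2.2 lets us copy the steps at other coordinates. If $\omega$ reaches a first value $a$ with $(a,b)\notin T$, then $a=b$ or $(b,a)\in T$. We then rejoin $\omega$ in at most one forward step. ∎

**Lemma 3.3.** *Let $z$ be stable. Then $u\Rightarrow z$ for every $u$ in the component of $z$, and $\{v\mid z\Rightarrow v\}=\prod_iK_i(z)$.*

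*Proof.* For the first claim, it suffices to show that $u\Rightarrow z$ and $u\to u[i:=b]$ imply $u[i:=b]\Rightarrow z$. In case 2 of Lemma 3.2 we have $b\in K_i(z)$, so $z[i:=b]\Rightarrow z$, as required.

By (P), we reach every tuple of $\prod_iK_i(z)$ from $z$ by moving the coordinates in turn. Let $v$ be in this product. Each $T[K_j(z)]$ is strongly connected, so $v\Rightarrow z[i:=v_i]$ without changing coordinate $i$. Hence $K_i(v)\subseteq K_i(z)$ by (P), and no forward step leaves the product. ∎

Next we show that stable tuples exist. A *swap* exchanges two consecutive steps at different coordinates, provided that the result is a walk in $G(R)$. If the steps make moves $\alpha$ and then $\beta$, and $\alpha\not\leadsto\beta$, then Lemma 2.2 allows the swap. A walk is *reduced* if no sequence of swaps produces two consecutive steps at the same coordinate. Swaps and passing to subwalks preserve this property.

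**Lemma 3.4.** *A reduced walk whose moves lie in $S\subseteq A$ has fewer than $(n+1)^{|S|}$ steps.*

*Proof.* We use induction on $|S|$; the case $S=\emptyset$ is trivial. Put $N=(n+1)^{|S|-1}$.

Suppose that some $\gamma\in S$ lies on no directed cycle of $(D,S)$. Then each coordinate makes $\gamma$ at most once. Cutting at these steps bounds the length by $n+(n+1)(N-1)<(n+1)N$.

Otherwise (R2) holds and $|S|\ge2$, so (R1) fails. Hence $S$ splits into non-empty sets $S_1,S_2$ with no enabling arc from $S_2$ to $S_1$. Since the walk is reduced, we can swap all $S_1$-steps ahead of all $S_2$-steps. The length is then at most $2(N-1)$. ∎

**Lemma 3.5.** *Every component of $G(R)$ contains a stable tuple.*

*Proof.* We use induction on $n$; the case $n=1$ is clear. Call the components obtained by deleting all edges at coordinate 1 *layers*. By induction, each layer contains a tuple that is stable at $2,\dots,n$. By Lemma 3.3, that tuple is reached from the whole layer by forward walks within the layer.

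Suppose that some component has no stable tuple. In it, construct tuples $z^0,z^1,\dots$, stable at $2,\dots,n$ and with first entries $a_0,a_1,\dots$, as follows. Choose $a_{j+1}$ in the terminal component $C_j$ of $T[L_1(z^j)]$, and choose $z^{j+1}$ in the layer of $z^j[1:=a_{j+1}]$. By assumption $a_j\notin C_j$, so $(a_j,a_{j+1})\in T$.

Let $N=(n+1)^{|A|}$. Take a shortest walk that has exactly $N$ steps at coordinate 1 and visits the layers of $z^0,\dots,z^N$ in order. Swaps preserve these requirements. By Lemma 3.4, we may assume that two consecutive steps are at the same coordinate. This is coordinate 1, since otherwise we could shorten the walk.

Thus $a_j,a_{j+1},a_{j+2}\in L_1(u)$ for some $j$ and some $u$ in the layer of $z^j$. By (P), $a_{j+2}\in K_1(u)\subseteq K_1(z^j)$. Since $a_{j+1}\in C_j$ and $(a_{j+1},a_{j+2})\in T$, we get $a_{j+2}\in C_j$. Again by (P),
$$C_j=K_1(z^j[1:=a_{j+1}])\subseteq K_1(z^{j+1}).$$
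So $a_{j+1}$ and $a_{j+2}$ lie in the same strong component of $T[L_1(z^{j+1})]$. This contradicts $a_{j+1}\notin C_{j+1}$ and $a_{j+2}\in C_{j+1}$. ∎

**Lemma 3.6.** *Let $V_i$ be the set of values of coordinate $i$ on a closed forward walk through $u$. Then $V_i\subseteq L_i(u)$.*

*Proof.* Work in $R'=R\cap\prod_iV_i$, which is in $\mathrm{Inv}(F_0)$. Suppose that $v\Rightarrow u$ and $v\to v[i:=b]$ in $R'$. Apply Lemma 3.2 to a walk from $v$ to $u$ followed by the closed walk. Coordinate $i$ takes the value $b$ on this walk, so case 1 holds and $v[i:=b]\Rightarrow u$.

Hence every tuple reachable from $u$ in $R'$ can return to $u$. By Lemmas 3.3 and 3.5, one such tuple $z$ is stable in $R'$. The closed walk therefore lies in $\prod_iK_i(z)\subseteq R'$, which proves the claim. ∎

### 3.2 The algorithm

*Proof of Theorem 3.1.* Start at a solution $u$. While $u$ is not stable at some variable $x$, move $x$ into the terminal component of $T[L_x(u)]$. This is a forward step between two different strong components of that tournament.

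Let $r=\max_{R\in\Gamma}|R|$, and define $h(1)=1$ and $h(k)=rh(k-1)+1$. We claim that, in any interval of the run in which $x$ takes at most $k$ values, it changes fewer than $h(k)$ times.

Suppose that this first fails at $k\ge 2$, and let $V$ be the set of values taken in the interval. The interval begins with $r$ consecutive pieces, each containing $h(k-1)$ changes of $x$, and at least one more change follows. By induction, $x$ takes all values of $V$ in each piece.

Consider a constraint containing $x$. It has at most $r$ tuples, so the projection of the run to it repeats at two of the $r+1$ endpoints of the pieces. This gives a closed forward walk on which $x$ takes exactly the values in $V$. Thus $T[V]$ is strongly connected, and by Lemma 3.6 we have $V\subseteq K_x$ in this constraint at the repeated tuple. By (P), this remains true while $x$ stays in $V$.

The same holds for every constraint containing $x$. Hence $V\subseteq L_x(u)$ after the $r$ pieces. The next change of $x$ then stays inside a strong component, a contradiction.

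Every variable therefore changes fewer than $h(d)\le(r+1)^{d-1}$ times. Running the procedure from $s$ and $t$ gives stable solutions $s^*$ and $t^*$. By Lemma 3.3, $s$ and $t$ are connected exactly when $t^*\in\prod_xK_x(s^*)$. In that case, their distance is at most $2n(r+1)^{d-1}$.

To implement the procedure, maintain for each variable $x$ and value $a$ the number of constraints violated by $u[x:=a]$. Also keep a list of the unstable variables. A change of $x$ costs time proportional to its number of occurrences, so the total time is $O(n+m)$. ∎

### 3.3 A single operation

For one operation, the criterion has a simple form.

**Proposition 3.7.** *For a subfunction $f$ of $M_p$, let*
$$A_1=\{(a,b)\in A\mid f(b,a,a)\text{ is defined}\},\qquad A_2=\{(a,b)\in A\mid f(a,a,b)\text{ is defined}\}.$$
*Then $\{f\}$ has no recurrent set if and only if $f$ is idempotent, $A_1\cap A_2$ contains a tournament on $D$, and $A_1\cup A_2$ contains a transitive tournament on $D$.*

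*Proof.* If $f$ is not idempotent, no moves commute and $A$ is recurrent. Assume that $f$ is idempotent. Two moves commute exactly when one is in $A_1$ and the other is in $A_2$. By Lemma 2.3 the second condition is necessary, so assume it too. The third condition says that $A_0=A\setminus(A_1\cup A_2)$ is acyclic.

A directed cycle in $A_0$ is recurrent, because its moves commute with nothing. Conversely, let $S$ be recurrent. Then so is $\bar S$, and we may assume that $S$ meets $A_1\cap A_2$. If $\alpha\leadsto\beta$ and $\beta\in A_1\cap A_2$, then $\bar\alpha\in A_0$, and hence $\alpha\in A_1\cap A_2$. Going backwards around the closed walk in (R1) gives $\bar S\subseteq A_0$. By (R2), $A_0$ contains a cycle. ∎

For a tournament $T$, let $M_T$ be the idempotent subfunction with $A_1=A_2=T$. It has no recurrent set exactly when $T$ is transitive, that is, when $M_T$ is an ordered partial Maltsev operation.

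**Example 3.8.** On $\mathbb Z_3$, take the idempotent $f$ with $A_1=A$ and $A_2=\{(a,a+1)\mid a\in\mathbb Z_3\}$. It satisfies Proposition 3.7 and preserves the three relations $O_a=\{a,a+1\}^2\setminus\{(a,a)\}$. Every total order has $a<a+1$ for some $a$, and its ordered partial Maltsev operation does not preserve that $O_a$. So Theorem 3.1 strictly extends Kimura's theorem.

**Remark 3.9.** Suppose that $F$ preserves a loopless graph containing a triangle, and name the vertices of the triangle by $\mathbb Z_3$. Lemma 2.2, applied at the edge $(a+1,a+2)$, shows that $(a,a+1)\leadsto(a+2,a)$. So the directed triangle is recurrent. Kimura showed that no ordered partial Maltsev operation preserves the circular clique $C_{6,2}$. In fact, no $F$ without a recurrent set preserves $C_{6,2}$ or $K_3$, although both recoloring problems are in P.

## 4 Sets of operations with a recurrent set

We now prove the converse of Theorem 3.1.

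**Theorem 4.1.** *If $F$ has a recurrent set, then there is a constraint language $\Gamma\subseteq\mathrm{Inv}(F)$ such that $\mathrm{RCSP}(\Gamma)$ is coNP-hard and has solution graphs of diameter $2^{\Omega(n)}$.*

In this section, it suffices to construct languages in $\mathrm{Inv}(F_0)$. Indeed, append to every relation $d$ constant coordinates that list $D$. No non-idempotent operation is defined on tuples of the new relations, and solution graphs do not change.

A move $(a,b)$ *occurs from $u$ to $v$* if $(u_i,v_i)=(a,b)$ for some $i$. We use the following consequence of Definition 2.1.

**(C)** If $f\in F_0$ is defined on $(u',u,u'')$, then every move occurring from $u$ to $u'$ commutes with every move occurring from $u$ to $u''$.

### 4.1 Counters

Let $S$ be recurrent, with closed walk $\alpha_0\leadsto\dots\leadsto\alpha_{\ell-1}\leadsto\alpha_0$. Extend $\alpha_k$ periodically to all $k\in\mathbb Z$. Put
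$$Q=72d,\qquad P=\ell Q,\qquad B=3d\ell,\qquad\delta=B+\ell.$$

We describe a schedule for $P$ coordinates in time slots $k\in\mathbb Z$. It has period $P$, and only the move $\alpha_k$ is made in slot $k$. Coordinate $j\in\{0,\dots,P-1\}$ goes once per period around a shortest directed cycle of $(D,S)$ through $\alpha_j$. It makes $\alpha_j$ in slot $j$. It makes its other moves in a *burst* within $[j+P/2,\,j+P/2+B)$, at least $2\ell$ slots apart. This is possible because any $\ell$ consecutive slots offer every move of $S$.

An *event* is a pair $(j,k)$ such that coordinate $j$ moves in slot $k$, and its *type* is $\alpha_k$. Every slot contains an event. A *state* is a set $U$ of events that, for some $k$, contains all events before slot $k$ and none after it. Let $p(U)$ be the first slot with an event outside $U$. Let $\tau(U)\in D^P$ be the tuple obtained by performing the events of $U$, and let $W$ be the set of all these tuples.

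A *shift* translates a state by a multiple of $P$ slots and does not change its tuple. States $U,U'$ are *close* if $|p(U)-p(U')|<\delta$. They are *far* if no shift of $U'$ is close to $U$. We write $\oplus$ for symmetric difference.

**Lemma 4.2.**

1. *If $\ell<p(U')-p(U)\le P-\delta$, then every move of $S$ occurs from $\tau(U)$ to $\tau(U')$. If $U,U'$ are far, then every move of $S\cup\bar S$ does.*
2. *If $U,U'$ are close, then their tuples differ exactly at the coordinates with an event in $U\oplus U'$. The type of every event in $U'\setminus U$ occurs from $\tau(U)$ to $\tau(U')$.*
3. *If $\tau(U)$ and $\tau(U')$ differ in $e\le1$ coordinates, then a shift of $U'$ differs from $U$ in exactly $e$ events.*

*Proof.* (1) Put $k=p(U)$ and $k'=p(U')$. The move $\alpha_j$ occurs at coordinate $j\bmod P$ whenever
$$j-P/2+B\le k<j<k'<j+P/2.$$
These integers $j$ form an interval of size $\min\{k'-k-1,\ P/2-B,\ P-B-(k'-k)\}\ge\ell$. For far states, apply this in both directions after shifting.

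(2) The events of one coordinate in $U\oplus U'$ are consecutive and are less than $\delta$ slots apart. They cannot make up its whole cycle, so its value changes. Let an event lie in $U'\setminus U$. If it is the only such event of its coordinate, its type occurs there. Otherwise $p(U')-p(U)\ge2\ell$, and (1) applies.

(3) By (1), we may assume that the states are close. By (2), exactly $e$ coordinates have events in $U\oplus U'$. Two events of one coordinate would enclose an event of another, so there are exactly $e$ events. ∎

Next we couple two counters. A non-decreasing map $\varphi:\mathbb Z\to\mathbb Z$ is *admissible* if, for some $\rho\in\{2/3,1,3/2\}$ and all $y$,
$$\varphi(y+18)=\varphi(y)+18\rho\quad\text{and}\quad|\varphi(y)-\rho y|\le3.$$
There are finitely many such maps. Integers $(y,y')$ are *$\varphi$-linked* if $\varphi(y-3)\le y'\le\varphi(y)$.

Let $U_y$ be the set of events before slot $\ell y$. Put $\lfloor U\rfloor=\max\{y\mid U_y\subseteq U\}$ and $\lceil U\rceil=\min\{y\mid U\subseteq U_y\}$. States $(U,U')$ are *$\varphi$-linked* if
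$$\varphi(\lceil U\rceil-3)\le\lfloor U'\rfloor\quad\text{and}\quad\lceil U'\rceil\le\varphi(\lfloor U\rfloor).$$
Let $R_\varphi\subseteq W\times W$ consist of the pairs $(\tau(U),\tau(U'))$ with $(U,U')$ $\varphi$-linked.

The floors of linked states are linked integers. Conversely, a unit increment between two pairs of linked integers can be performed event by event through linked states.

**Lemma 4.3.** *Let $(U,U')$ be $\varphi$-linked, and let $V,V'$ be close to $U,U'$ respectively. If the shifts of $V$ by $aP$ and of $V'$ by $bP$ are linked, then $b=\rho a$ and $(V,V')$ is linked. In particular, $(\tau(V),\tau(V'))\in R_\varphi$ implies that $(V,V')$ is linked.*

*Proof.* Linked integers satisfy $|y'-\rho y|<8$, and the floors of close states differ by at most $3d+1$. Hence
$$Q\,|b-\rho a|<16+\tfrac52(3d+1)<Q/3,$$
so $b=\rho a$. Since $18$ divides $Q$, shifting by $(aP,\rho aP)$ preserves being linked. The last claim follows from Lemma 4.2(3) with $e=0$. ∎

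**Lemma 4.4.** *The relations $W$ and $R_\varphi$ belong to $\mathrm{Inv}(F_0)$.*

*Proof.* We treat $R_\varphi$; the proof for $W$ is the same with one counter. Let $f\in F_0$ be defined on $(u',u,u'')\in R_\varphi^3$. We may assume that $u'\ne u\ne u''$. By Lemma 4.2, a move of $S\cup\bar S$ occurs from $u$ to each of $u'$ and $u''$. Every move of $S\cup\bar S$ fails to commute with some move of that set. So by (C) and Lemma 4.2(1), neither counter of $u'$ or $u''$ is far from the corresponding counter of $u$.

Represent $u$ by a linked pair of states $E$, viewed as one set of events. Represent $u',u''$ by pairs $E',E''$ close to $E$. These are linked by Lemma 4.3. Since $M_p(u',u,u'')$ is defined, Lemma 4.2(2) shows that no coordinate has events in both $E\oplus E'$ and $E\oplus E''$. Hence performing the events of $E^*=E\oplus E'\oplus E''$ gives $f(u',u,u'')$.

The set $E^*$ differs from $E$ in finitely many events. It is a linked pair of states exactly when it satisfies "$e'\in E^*$ implies $e\in E^*$" in the following cases, for all integers $k$ and $y$:

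- $e$ and $e'$ are in slots $k$ and $k+1$ of the same counter;
- $e$ is in slot $\ell(y+1)-1$ of the first counter, and $e'$ is in slot $\ell\varphi(y)$ of the second;
- $e$ is in slot $\ell\varphi(y-2)-1$ of the second counter, and $e'$ is in slot $\ell y$ of the first.

In each case, the types $\alpha$ of $e$ and $\beta$ of $e'$ satisfy $\alpha\leadsto\beta$.

The sets $E,E',E''$ satisfy all these implications. If $E^*$ violates one, then one of $E',E''$ removes $e$ from $E$ and the other adds $e'$. By Lemma 4.2(2), $\bar\alpha$ occurs from $u$ to one of $u',u''$, and $\beta$ occurs from $u$ to the other. This contradicts (C). ∎

### 4.2 coNP-hardness

*Proof of Theorem 4.1.* Let $\Gamma$ consist of the relations $R_\varphi$. We reduce from the following problem: given a CNF $\psi(z_0,\dots,z_{k-1})$ satisfied by the all-ones assignment, is this its only solution? This problem is coNP-hard. To reduce from unsatisfiability, add a new variable $z$ to every clause, and add the clauses $\neg z\vee z_j$ for all old variables.

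*Encoding assignments.* Let $g(N)=\lceil3N/2\rceil$ and $\sigma(N)=(g^j(N)\bmod2)_{j<k}$. If $N-N'$ is even, then $g(N)-g(N')=3(N-N')/2$. Hence $\sigma$ induces a bijection from $\mathbb Z/2^k\mathbb Z$ to $\{0,1\}^k$. Since $g(-1)=-1$, the all-ones assignment corresponds to $-1$. Call $N$ *satisfying* if $\sigma(N)$ satisfies $\psi$.

*Evaluating the formula.* Write $y=3N+\varepsilon$ with a flag $\varepsilon\in\{0,1,2\}$. The following maps are admissible:

- $\mathrm{up}(3N+\varepsilon)=3g(N)+\varepsilon$;
- $\mathrm{down}(y)=\max\{y'\mid\mathrm{up}(y')\le y\}$, which is a left inverse of up;
- any map that keeps $N$ and applies to the flag a non-decreasing function depending only on the parity of $N$;
- $y\mapsto3\lceil y/3\rceil$.

We build a polynomially long sequence $\varphi_1,\dots,\varphi_q$ of these maps. The *level* is the number of ups minus the number of downs applied so far. First set the flag to 0. Then process each clause as follows.

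1. Change flag 0 to 1.
2. For each literal, on the variable $z_j$ say, go to level $j$. Change flag 1 to 0 if the current parity makes the literal true.
3. Change flag 1 to 2.

Finally, go to level $k$, return to level 0, and apply $y\mapsto3\lceil y/3\rceil$. The composite $\Phi$ satisfies
$$\Phi(3N+\varepsilon)=\begin{cases}3N&\text{if $N$ is satisfying,}\\3N+3&\text{otherwise.}\end{cases}$$

*The instance.* Take counters $y_0,\dots,y_q$. Link $(y_{i-1},y_i)$ by $\varphi_i$, and link $(y_q,y_0)$ by the identity. Every integer solution has $y_0\le\Phi(y_0)$. Thus

**(∗)** $y_0\ne3N+1$ whenever $N$ is satisfying.

Let $Y(y)=(y,\varphi_1(y),\varphi_2\varphi_1(y),\dots,\Phi(y))$. Each $Y(3N)$ is an integer solution. The RCSP instance has a block of $P$ variables for each counter and a constraint $R_\varphi$ for each link. Its solutions $s$ and $t$ represent $Y(0)$ and $Y(3(2^k-1))$, with a counter value $y$ represented by $\tau(U_y)$.

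*Correctness.* Suppose that no $N\in[0,2^k-2]$ is satisfying. For $0\le y<3(2^k-1)$, we pass from $Y(y)$ to $Y(y+1)$ by unit increments. First increment $y_0$, which is allowed because $\Phi(y)>y$. Then repeatedly increment the last $y_i$, with $i\ge1$, for which $y_i<\varphi_i(y_{i-1})$. If $i<q$, then $y_{i+1}=\varphi_{i+1}(y_i)$ before the increment, so the next link remains valid. The closing link remains valid because $y_q\le\Phi(y+1)\le y_0+3$. Hence $s$ and $t$ are connected.

Conversely, take a path from $s$ to $t$. By Lemmas 4.2(3) and 4.3, it lifts to a sequence of linked states that changes by one event at a time. The floors form a sequence of integer solutions that starts at $Y(0)$ and changes by at most one per step.

This sequence ends at $Y(3(2^k-1))+Q(a_0,\dots,a_q)$ for some integers $a_i$. By Lemma 4.3, a counter at level $k$ has $a_i=(3/2)^ka_0$, so $2^k$ divides $a_0$. The final value of $y_0$ is therefore $3N^*$ with $N^*\equiv-1\pmod{2^k}$. Since $-1$ is satisfying, (∗) shows that $y_0$ never equals $-2$. Hence $N^*\ge2^k-1$. So $y_0$ passes through $3N+1$ for every $N\in[0,2^k-2]$, and none of these $N$ is satisfying.

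*Diameter.* For $\psi=z_0\wedge\dots\wedge z_{k-1}$, the instance has $O(k)$ variables. Its solutions $s,t$ are connected, and the argument above shows that their distance is at least $3(2^k-1)$. ∎

### 4.3 PSPACE-hardness

**Theorem 4.5.** *If $F$ has no commuting tournament, then $\mathrm{RCSP}(\Gamma)$ is PSPACE-complete for some constraint language $\Gamma\subseteq\mathrm{Inv}(F)$.*

*Proof.* Build $W$ from a recurrent set $S=\bar S$, given by Lemma 2.3. Each coordinate now has two values. Call coordinate $j$ *on* if its value is the head of $\alpha_j$. It is on for about half of the period, starting in slot $j$.

Consider the coordinates $0$, $P/3$ and $2P/3$. Since $B<P/6$, they are never all on. Up to shifts, the states in which one or two prescribed ones among them are on are those that contain one given event and omit a given later event. Their tuples form a non-empty connected subset of $G(W)$. The graph $G(W)$ is itself connected.

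For moves $\beta=(a,b)\leadsto\gamma=(a',b')$ in $S$, define
$$J_{\beta\gamma}=\{(a,a'),(b,a'),(b,b')\}.$$
This relation says that if the second variable is at the head of $\gamma$, then the first is at the head of $\beta$. It is in $\mathrm{Inv}(F_0)$ by (C). Indeed, the only application of $M_p$ that leaves it has middle tuple $(b,a')$ and moves $\bar\beta,\gamma$.

We reduce from reconfiguration for 3-CNF formulas, which is PSPACE-complete (Gopalan et al., 2009). We may assume that no clause contains complementary literals. Represent the truth values by the two ends of $\alpha_0$. Then "this literal is false" says that a variable is at the head of some $\gamma\in\{\alpha_0,\bar\alpha_0\}$.

Give each clause its own copy of $W$, and assign its literals to the three coordinates above. Join each coordinate $j$ to the variable of its literal by a chain of constraints $J$ on new variables. The chain follows a walk of positive length from $\alpha_j$ to $\gamma$ in the enabling digraph on $S$. A false literal then forces its entire chain, including coordinate $j$, to be on.

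Fix a truth assignment. It extends to the gadget of a clause exactly when it satisfies the clause. The extensions form a connected set: turn off the internal variables on the chains of true literals, starting from the literal, and then move within $W$.

Two adjacent satisfying assignments also have a common extension to each gadget. Take an extension of the one with more false literals in that clause. Thus two solutions are connected if and only if their truth assignments are. ∎

## 5 Round tournaments

A tournament $T$ is *round* if $D$ can be identified with $\mathbb Z_d$ so that the in-neighbors of each $a$ are $a-1,\dots,a-k_a$ for some $k_a\ge0$. Every tournament on at most three elements is round.

**Theorem 5.1.** *If $F$ has a round commuting tournament, then $\mathrm{RCSP_C}(\Gamma)$ is in coNP for every constraint language $\Gamma\subseteq\mathrm{Inv}(F)$.*

We work with *lifts*, which are integer vectors whose residues modulo $d$ form a solution. A forward step increases one entry by less than $d$ and makes a move of $T$ modulo $d$. For a constraint $c$, let $u_c$ be the restriction of $u$ to its variables. Let $\Rightarrow_c$ denote forward reachability for that constraint alone, and let $\vee$ denote the coordinatewise maximum.

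If $u\to v$ and $u\to v'$, then $v\vee v'$ is a lift that is at most one forward step from each of $v,v'$. This follows from Lemma 2.2 for steps at different coordinates, and from roundness for steps at the same coordinate. Filling a grid with these squares gives the following, and likewise for each $\Rightarrow_c$.

**(J)** If $u\Rightarrow v$ and $u\Rightarrow v'$, then $v\Rightarrow v\vee v'$. In particular, $v\Rightarrow v'$ if also $v\le v'$.

For a solution $v$, let $C_c(v)$ be the set of vectors $\lambda\equiv0\pmod d$ with $v_c\Rightarrow_cv_c+\lambda$. It is closed under addition. By (J), it is also closed under $\vee$ and under non-negative differences. So it is the non-negative part of a group $\Lambda_c(v)$ closed under $\vee$. Define
$$\Lambda(v)=\{\lambda\in\mathbb Z^n\mid\lambda_c\in\Lambda_c(v)\text{ for all }c\}.$$

This group is closed under coordinatewise maxima and minima. Its minimal non-zero non-negative elements $\lambda^1,\dots,\lambda^h$ therefore have disjoint supports and form a basis. Suitably ordered, they form its Hermite normal form. Hermite normal forms and solutions of linear Diophantine systems are computable in polynomial time (Kannan and Bachem, 1979).

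For a lift $u$, put
$$Z_v(u)=\{z\mid z\equiv v\ (\mathrm{mod}\ d)\text{ and }u_c\Rightarrow_cz_c\text{ for all }c\}.$$
If this set is non-empty, let $\mu_v(u)\ge u$ be its coordinatewise minimum.

**Lemma 5.2.** *In polynomial time, we can test whether $Z_v(u)$ is empty and, if it is not, compute $\mu_v(u)$. This vector differs from each element of $Z_v(u)$ by an element of $\Lambda(v)$.*

*Proof.* By (J), the lifts of $v_c$ reachable from $u_c$ lie in one coset of $\Lambda_c(v)$. They are closed upwards in that coset, and they have finitely many minimal elements by Dickson's lemma. Up to translation, these data depend only on the relation and on the residues of $u_c,v_c$. They come from a finite table for $\Gamma$.

Solving the coset conditions gives either no solution or a parametrization $z=z^0+\sum_bk_b\lambda^b$. Each remaining condition is a disjunction of conjunctions of lower bounds on entries of $z$, so it is monotone in the $k_b$. Test feasibility by taking all $k_b$ above these bounds. Find the least feasible value of each $k_b$ by binary search, keeping the others large. Since the supports are disjoint, these least values together give $\mu_v(u)$. ∎

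A *trap* is a pair $(v,L)$ with the following properties: $v$ is a solution, $L$ is the support of a non-negative $\lambda\in\Lambda(v)$, and no variable outside $L$ has a forward step at $v$. Traps can be verified in polynomial time using the basis above.

**Lemma 5.3.** *Let $(v,L)$ be a trap and let $u\to u'$. Then $Z_v(u)$ is empty if and only if $Z_v(u')$ is. If they are non-empty, then $\mu_v(u)$ and $\mu_v(u')$ agree outside $L$.*

*Proof.* Clearly $Z_v(u')\subseteq Z_v(u)$. It suffices to show that $Z_v(u)+\lambda\subseteq Z_v(u')$. Let $z\in Z_v(u)$, so that $z+\lambda\in Z_v(u)$. By (J), we only need $u'\le z+\lambda$.

Let $x$ be the variable changed by the step. If $x\in L$, then $\lambda_x\ge d$ and we are done. Suppose that $x\notin L$ and $u'_x>z_x$. Applying (J) in each constraint shows that $z\vee u'$ is a lift. By roundness, it is one forward step from $z$, at $x$. This contradicts the definition of a trap. ∎

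*Proof of Theorem 5.1.* Fix traps $(v,L)$ and $(w,L')$. The *signature* of a solution $u$ records which of $Z_v(u)$ and $Z_w(u)$ are empty. If neither is, it also records $\mu_v(u)-\mu_w(u)$ outside $L\cup L'$. The signature does not depend on the lift of $u$, and by Lemma 5.3 it is constant on components.

Two traps that give $s$ and $t$ different signatures are thus a polynomially verifiable certificate of disconnectedness. We show that such traps exist whenever $s$ and $t$ are disconnected.

In the digraph of forward steps on solutions, choose $v$ in a terminal strong component reachable from $s$. Take a closed walk through $v$ that uses every arc of that component. Let $\lambda$ be the displacement of its lift, and let $L$ be the support of $\lambda$. Then $(v,L)$ is a trap. Choose $w,\lambda',L'$ in the same way from $t$, and fix lifts of $v$ and $w$.

Suppose that $s$ and $t$ have the same signature. Then so do $v$ and $w$, and we show that they are connected. Since $v\in Z_v(v)$ and $w\in Z_w(w)$, both $Z_v(w)$ and $Z_w(v)$ are non-empty.

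We have $w\Rightarrow w+\lambda'$ and $\mu_v(w+\lambda')=\mu_v(w)+\lambda'$. So Lemma 5.3 gives $L'\subseteq L$, and by symmetry $L=L'$. Outside $L$, equality of signatures gives
$$0\ge v-\mu_w(v)=\mu_v(w)-w\ge0.$$
Therefore $z=\mu_w(v)$ is a lift of $w$ that satisfies $z\ge v$ and agrees with $v$ outside $L$.

We claim that $v_c\Rightarrow_cz_c$ for every $c$. Choose $z'\in Z_w(v)$ and put $\kappa=z'-z$. By Lemma 5.2, $\kappa_c\in C_c(w)$. Since $Z_v(w)\ne\emptyset$, some lift $y$ of $w$ satisfies $y_c\Rightarrow_cv_c\Rightarrow_cz'_c$. Then $y_c-\kappa_c$ reaches $y_c$ and hence $v_c$. By translation, it also reaches $z_c$. The claim follows from (J).

Finally, take a forward walk from $v$ to $v+K\lambda$, with $K$ so large that $v+K\lambda\ge z$. Replace each vector $v'$ on it by $z\vee v'$. By the claim and (J), the new vectors satisfy every constraint. Consecutive ones differ in at most one coordinate, and they lead from $z$ to $v+K\lambda$. Modulo $d$, this connects $w$ to $v$. ∎

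Say that $F$ is *$\mathcal C$-complete* if $\mathrm{RCSP}(\Gamma)$ is in the class $\mathcal C$ for every constraint language $\Gamma\subseteq\mathrm{Inv}(F)$ and is $\mathcal C$-hard for at least one. Our theorems combine as follows.

**Corollary 5.4.** *Let $|D|\le3$. If $F$ has no recurrent set, then every constraint language in $\mathrm{Inv}(F)$ has a linear-time RCSP. If $F$ has a recurrent set and a commuting tournament, then it is coNP-complete. If $F$ has no commuting tournament, then it is PSPACE-complete.*

**Corollary 5.5.** *On every finite domain, $\{M_T\}$ is coNP-complete for each round tournament $T$ that is not transitive.*

## 6 Conclusion

We have determined, assuming P ≠ NP, which sets of subfunctions of the partial Maltsev operation guarantee a tractable RCSP. The same criterion separates linear from exponential diameter. It classifies the classes $\mathrm{Inv}(F)$, and a hard class may still contain easy languages, as Remark 3.9 shows.

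One case of the finer classification remains open. If $F$ has a recurrent set and commuting tournaments, but no round one, we have shown only coNP-hardness and membership in PSPACE. This requires at least four elements. It would be interesting to know whether every commuting tournament places the problem in coNP.
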